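# A Short Proof of the Oracle Property of the Weighted Adaptive Lasso in High-Dimensional Heteroscedastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wagener and Dette (2013) showed that the adaptive Lasso with estimated variance weights is sign consistent and asymptotically as precise as generalized least squares in the true submodel. We give a short, self-contained proof. One comparison of the objective function at a minimizer and at the true parameter bounds the prediction error, and the stationarity equation then yields both the support and the limit law. No candidate solution is constructed and no random matrix is inverted. The argument admits heavier error tails and weakens the sparsity condition $k_n^5/n\to0$ to $k_n^4/n\to0$. It also identifies the asymptotic bias, which shows that one of the published rate conditions must be corrected when the smallest non-zero coefficient tends to zero.

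**Keywords:** adaptive Lasso, estimated weights, heteroscedasticity, oracle property, sign consistency.

**2000 Mathematics Subject Classification:** primary 62J05.

## 1. INTRODUCTION

Penalized least squares estimators select variables and estimate their coefficients simultaneously, even if there are more variables than observations. A common benchmark is the oracle property of Fan and Li (2001): the true model is found with probability tending to one, and its coefficients are estimated asymptotically as well as if it had been known. For the adaptive Lasso this was proved by Zou (2006) in fixed dimension and by Huang et al. (2008) in growing dimension.

Under heteroscedasticity an efficient estimator has to weight the observations, and the weights have to be estimated. In classical linear models this costs nothing asymptotically (Carroll and Ruppert (1982)). Wagener and Dette (2012) treated weighted penalized estimators in fixed dimension, and Wagener and Dette (2013) obtained the oracle property of the weighted adaptive Lasso in high dimension. Ziel (2016) extended their results to time series. Sharpnack and Kolar (2014) studied non-convex penalties in Gaussian models with log-linear variance.

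The proof of Wagener and Dette (2013) starts from an explicit candidate solution and bounds four events on which the candidate fails. All four involve the inverse of a Gram matrix with random weights. This leads to a series of perturbation estimates, based on the derivative of matrix inversion and on Weyl's theorem, which are combined with Orlicz norm inequalities from other sources.

The purpose of this note is to show that these steps can be dispensed with. We work with an arbitrary minimizer. The penalty on the null coordinates is so large that it absorbs their whole contribution to the fit, even when this contribution is bounded by the triangle inequality. This gives a prediction bound, and both parts of the oracle property follow by inserting it into the stationarity equation.

The individual tools are known. Establishing a rate first and using stationarity afterwards is the order of argument in Fan and Li (2001) and Zou (2006). The comparison of objective values is the usual basic inequality for the Lasso (see Bickel et al. (2009)). Closest in method are van de Geer et al. (2011), who control the false positives of a Lasso with weighted penalty through its prediction error under restricted eigenvalue conditions; see also Huang and Zhang (2012). Our inequality (5.4) is a crude relative of the lower bounds for restricted eigenvalues in van de Geer and Bühlmann (2009). The contribution here is the observation that this crude bound suffices under the conditions of Wagener and Dette (2013), also for weights depending on the errors, and that the limit law then needs only one scalar expansion.

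Section 2 fixes the notation. Section 3 states the main results and compares them with the published ones, including the necessary correction. Section 4 treats the unweighted estimator. The proofs are given in the Appendix.

## 2. PRELIMINARIES

The model is

$$Y=X\beta_0+\Sigma(\beta_0)\varepsilon,\qquad \Sigma(\beta)=\operatorname{diag}\big(\sigma(x_1,\beta),\dots,\sigma(x_n,\beta)\big).\tag{2.1}$$

Here $X=(x_{ij})$ is a nonrandom $n\times p_n$ matrix with rows $x_i^T$, and $\sigma$ is positive. The errors $\varepsilon_i$ are independent and have a fixed common law with mean 0 and variance 1. The non-zero coordinates of $\beta_0$ are labelled $1,\dots,k_n$, where $k_n\ge1$, and $b_n=\min_{j\le k_n}|\beta_{0,j}|$.

For $v\in\mathbb R^{p_n}$ we write $v(1)$ for the first $k_n$ coordinates and $v(2)$ for the others, and we split the columns of $X$ in the same way. Statements about the second block are void if $p_n=k_n$. Put

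$$C_n=\frac1nX(1)^TX(1),\qquad D_n=\frac1nX(1)^T\Sigma(\beta_0)^{-2}X(1).$$

Given $\lambda_n>0$ and preliminary estimators $\tilde\beta$ and $\overline\beta$, the weighted adaptive Lasso $\widehat\beta_{\rm wlse}$ is any minimizer of

$$\sum_{i=1}^n\Big(\frac{Y_i-x_i^T\beta}{\sigma(x_i,\overline\beta)}\Big)^2+\lambda_n\sum_{j=1}^{p_n}\frac{|\beta_j|}{|\tilde\beta_j|}.\tag{2.2}$$

If $\tilde\beta_j=0$, then $\beta_j$ is constrained to be zero and contributes no penalty. Replacing $\sigma(x_i,\overline\beta)$ by 1 defines the unweighted estimator $\widehat\beta_{\rm lse}$. Both preliminary estimators may depend on $Y$.

"With high probability" means with probability tending to one. An estimator is *sign consistent* if, with high probability, all its coordinates have the same signs as those of $\beta_0$, where $\operatorname{sign}(0)=0$.

## 3. WEIGHTED ADAPTIVE LASSO

We use the following conditions, numbered as in Wagener and Dette (2013).

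(i) $\sum_{i=1}^nx_{ij}^2=n$ for every $j$.

(ii) For some constant $b>0$, with high probability $\min_{j\le k_n}|\tilde\beta_j|\ge b_n/b$.

(iii) For some sequence $r_n\to\infty$, with high probability $\max_{j>k_n}|\tilde\beta_j|<1/r_n$.

(iv) $P(|\varepsilon_1|>x)\le K\exp(-\tilde Kx^d)$ for all $x>0$, where $K,\tilde K>0$ and $0<d\le2$.

(v) The rates satisfy

$$\text{(a) }\ \frac{k_n}{b_n\sqrt n}\to0,\qquad\text{(b) }\ \frac{\lambda_n}{b_n\sqrt{nk_n}}=O(1),$$

$$\text{(c) }\ \frac{(\log(p_n-k_n))^{1/d}\sqrt n}{\lambda_nr_n}\to0,\qquad\text{(d) }\ \frac{k_n\sqrt n}{\lambda_nr_n}\to0.$$

(vi) The largest eigenvalue of $C_n$ is bounded, and the smallest eigenvalue of $D_n$ is bounded away from zero.

(vii) There are constants with $0<\underline\sigma\le\sigma(x_i,\beta)\le\overline\sigma<\infty$ for all $i$ and all $\beta$ in a neighborhood of $\beta_0$.

(viii) On this neighborhood the functions $\sigma(x_i,\cdot)$ are twice differentiable. Their partial derivatives of orders one and two in the first $k_n$ coordinates are uniformly bounded.

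(ix) $\overline\beta$ is sign consistent and $\|\overline\beta(1)-\beta_0(1)\|_2=O_P(\sqrt{k_n/n})$.

The published conditions imply these. They require in addition that $d\ge1$, and for $d=1$ they contain an extra factor $\log n$ in (v)(a) and (v)(c).

As in the Taylor expansion of the original proof, the neighborhood in (vii) and (viii) is understood to be convex and to contain $\overline\beta$ with high probability. Otherwise the conditions would say nothing about the weights in (2.2). For a ball of fixed radius this follows from (ix) whenever $k_n=o(n)$. In particular it follows under (v)(a) if $b_n=O(\sqrt n)$, and under (x) below.

**Theorem 3.1.** *Under conditions* (i)–(ix), *$\widehat\beta_{\rm wlse}$ is sign consistent and, with high probability, unique. The same is true if* (iv) *and* (v)(c) *are replaced by*

$$\frac{(p_n-k_n)n}{\lambda_n^2r_n^2}\to0.\tag{3.1}$$

For nonrandom unit vectors $\alpha_n\in\mathbb R^{k_n}$ let $s_n^2=\alpha_n^TD_n^{-1}\alpha_n$ and $\theta=D_n^{-1}\alpha_n/s_n$. Define the standardized estimator and a bias term by

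$$T_n=\frac{\sqrt n}{s_n}\alpha_n^T\big(\widehat\beta_{\rm wlse}(1)-\beta_0(1)\big),\qquad B_n=\frac{\lambda_n}{2\sqrt n}\sum_{j=1}^{k_n}\frac{\theta_j\operatorname{sign}(\beta_{0,j})}{|\tilde\beta_j|}.$$

We set $B_n=0$ if a denominator vanishes; by (ii) the probability of this tends to zero.

**Theorem 3.2.** *In addition to either set of assumptions of Theorem* 3.1, *suppose that*

$$\text{(x) }\ \frac{k_n^4}{n}\to0,\qquad\text{(xi) }\ \frac1n\max_{i\le n}\|x_i(1)\|_2^2\to0.$$

*Then, for every sequence of unit vectors $\alpha_n$,*

$$T_n+B_n\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.2}$$

*In particular, $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ whenever $B_n=o_P(1)$, and this is the case if*

$$\frac{\lambda_n\sqrt{k_n}}{b_n\sqrt n}\to0.\tag{3.3}$$

**Remark 3.1.** Theorem 3.2 of Wagener and Dette (2013) asserts $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ with (x) and (3.3) replaced by

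$$\frac{k_n^5}{n}\to0,\qquad\frac{\lambda_n\sqrt{k_n}}{b_n^{1/2}\sqrt n}\to0.\tag{3.4}$$

If $b_n$ is bounded away from zero, (3.4) implies (x) and (3.3), so that assertion is contained in Theorem 3.2. If $b_n\to0$, then (3.2) remains valid under (3.4), but the published assertion can fail.

For an example take $p_n=2$, $k_n=1$, $x_i=(1,(-1)^i)^T$, $\sigma\equiv1$ and standard normal errors. Let

$$\beta_0=(n^{-1/4},0)^T,\quad\lambda_n=n^{1/4},\quad r_n=n^{1/3},\quad\tilde\beta=X^TY/n,\quad\overline\beta=(\tilde\beta_1,0)^T.$$

Then $\tilde\beta-\beta_0=O_P(n^{-1/2})$, which gives (ii), (iii) and (ix). The four ratios in (v) equal $n^{-1/4}$, $1$, $0$ and $n^{-1/12}$, and the second ratio in (3.4) equals $n^{-1/8}$. The other published assumptions are immediate. However, $B_n=(2n^{1/4}|\tilde\beta_1|)^{-1}\to1/2$ in probability, so $T_n\xrightarrow{\mathcal D}\mathcal N(-1/2,1)$.

The discrepancy comes from inequality (6.17) of that paper. It bounds the Euclidean norm of $(|\tilde\beta_j|^{-1})_{j\le k_n}$ by $(k_nb/b_n)^{1/2}$, whereas (ii) only gives $k_n^{1/2}b/b_n$.

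**Remark 3.2.** No valid case of the published assertion is lost. Under the assumptions leading to (3.2), if $T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ for all sequences $\alpha_n$, then necessarily $B_n=o_P(1)$ for all of them.

To see this, given $\alpha_n$, put $\theta_j^+=|\theta_j|\operatorname{sign}(\beta_{0,j})$, and let $T_n^+$ and $B_n^+$ correspond to the unit vector in the direction $D_n\theta^+$. By (vi) and (vii) the eigenvalues of $D_n$ are bounded away from zero and infinity, so $B_n^+\ge c|B_n|$ for a constant $c>0$. Since $T_n^+$ and $T_n^++B_n^+$ have the same limit law, the nonnegative variable $\arctan(T_n^++B_n^+)-\arctan(T_n^+)$ has mean tending to zero. As $T_n^+$ is tight, this forces $B_n^+=o_P(1)$.

## 4. UNWEIGHTED ADAPTIVE LASSO

The same proof applies to $\widehat\beta_{\rm lse}$ and supplies an estimator satisfying (ix). Conditions (vi)–(ix) are replaced by the following two.

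(vi′) The eigenvalues of $C_n$ are bounded away from zero and infinity.

(vii′) $\sigma(x_i,\beta_0)\le\overline\sigma<\infty$ for all $i$.

**Theorem 4.1.** *Assume* (i)–(v), (vi′) *and* (vii′), *where* (3.1) *may replace* (iv) *and* (v)(c). *Then $\widehat\beta_{\rm lse}$ is sign consistent. If $\lambda_n=O(b_n\sqrt n)$, it satisfies* (ix). *If* (xi) *and* (3.3) *hold and*

$$\tilde s_n^2=\frac1n\alpha_n^TC_n^{-1}X(1)^T\Sigma(\beta_0)^2X(1)C_n^{-1}\alpha_n$$

*is bounded away from zero, then $\sqrt n\,\alpha_n^T(\widehat\beta_{\rm lse}(1)-\beta_0(1))/\tilde s_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

The lower bound on $\tilde s_n$ does not appear in Theorem 4.2 of Wagener and Dette (2013). It keeps the bias negligible after standardization and is automatic under (vii).

## 5. APPENDIX: PROOF OF THE MAIN RESULTS

We write $k=k_n$ and $p=p_n$. The letter $C$ denotes constants independent of $n$, which may change from line to line.

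### 5.1. A Maximal Inequality

Bounds of the following kind are well known (see Kuchibhotla and Chakrabortty (2022)). We include a proof by comparison with Gaussian moments, as in the classical proof of Khintchine's inequality.

**Lemma 5.1.** *Let $v_1,\dots,v_m\in\mathbb R^n$ be nonrandom with $\|v_j\|_2\le1$, and let $M=\max_j|v_j^T\varepsilon|$. Then $\mathrm EM\le\sqrt m$. Under* (iv), *also $\mathrm EM\le C(1+\log m)^{1/d}$, where $C$ depends only on $K$, $\tilde K$ and $d$.*

*Proof.* The first bound follows from $\mathrm EM^2\le m$. For the second, let $q=1+\lfloor\log m\rfloor$, let $g$ be a standard normal vector, and let $\eta=\varepsilon-\varepsilon'$ with $\varepsilon'$ an independent copy of $\varepsilon$.

Integrating (iv) gives $\mathrm E\eta_1^{2l}\le(Cl^{1/d})^{2l}$ for integers $l\ge1$, while $\mathrm Eg_1^{2l}\ge l!\ge(l/e)^l$. Since $d\le2$, we obtain $\mathrm E\eta_1^{2l}\le\mathrm E(\tau g_1)^{2l}$ for all $l\le q$, where $\tau=Cq^{1/d-1/2}$. The odd moments of $\eta_1$ and $g_1$ vanish. Jensen's inequality and termwise comparison of the multinomial expansions therefore give

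$$\mathrm E(v_j^T\varepsilon)^{2q}\le\mathrm E(v_j^T\eta)^{2q}\le\tau^{2q}\,\mathrm E(v_j^Tg)^{2q}\le\tau^{2q}(2q)^q.$$

Summing over $j$ yields $\mathrm EM\le m^{1/(2q)}\tau\sqrt{2q}\le Cq^{1/d}$. □

### 5.2. Proof of Theorem 3.1

Let $Z=X/\sqrt n$. By (i) its columns $z_j$ are unit vectors. Put

$$u=\Sigma(\beta_0)\varepsilon,\quad W=\Sigma(\overline\beta)^{-2},\quad W_0=\Sigma(\beta_0)^{-2},\quad\gamma_j=\frac{\lambda_n}{\sqrt n\,|\tilde\beta_j|},\quad\rho=\frac{\lambda_nr_n}{\sqrt n}.$$

If $\widehat\beta$ is any minimizer of (2.2), then $h=\sqrt n(\widehat\beta-\beta_0)$ minimizes

$$Q(h)=(u-Zh)^TW(u-Zh)+\sum_{j=1}^p\gamma_j\,|\sqrt n\beta_{0,j}+h_j|.$$

We work on the event that the inequalities in (ii) and (iii) hold, that $\overline\beta(2)=0$, and that $\overline\beta$ lies in the neighborhood from (vii). This event has high probability. On it, by (v)(b) and (v)(d),

$$\|\gamma(1)\|_2\le\frac{b\lambda_n\sqrt k}{b_n\sqrt n}=O(k),\qquad\min_{j>k}\gamma_j\ge\rho,\qquad k=o(\rho).\tag{5.1}$$

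Since $D_n\preceq\underline\sigma^{-2}C_n$, condition (vi) bounds the eigenvalues of both matrices away from zero and infinity.

*The score.* Let $\delta=\overline\beta(1)-\beta_0(1)$ and $\Delta=W-W_0$. By (vii) and (viii), the functions $w_i=\sigma(x_i,\cdot)^{-2}$ have uniformly bounded first and second partial derivatives in the first $k$ coordinates. The mean value theorem and (ix) give

$$\|\Delta\|_{\rm op}\le C\|\delta\|_1\le C\sqrt k\,\|\delta\|_2=O_P(k/\sqrt n).\tag{5.2}$$

As $\|u\|_2=O_P(\sqrt n)$, we have $\|\Delta u\|_2=O_P(k)$. Consequently the score $\xi=Z^TWu=Z^T\Sigma(\beta_0)^{-1}\varepsilon+Z^T\Delta u$ satisfies

$$\|\xi(1)\|_2=O_P(k),\qquad\|\xi(2)\|_\infty=o_P(\rho).\tag{5.3}$$

Indeed, the second summand contributes at most $C\|\Delta u\|_2$ to either norm. The coordinates of the first are linear forms in $\varepsilon$ whose coefficient vectors have length at most $1/\underline\sigma$. They contribute $O_P(\sqrt k)$ to the first norm, by taking second moments. They contribute $o_P(\rho)$ to the second, by Lemma 5.1, $\rho\to\infty$, and (v)(c) or (3.1).

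*The prediction error.* The lower eigenvalue bound for $C_n$ and the triangle inequality give

$$\|h(1)\|_2\le C\|Z(1)h(1)\|_2\le C\big(\|Zh\|_2+\|h(2)\|_1\big).\tag{5.4}$$

Set $A=2\|\xi(1)\|_2+\|\gamma(1)\|_2=O_P(k)$. Expanding $Q(h)\le Q(0)$ and then using (5.4), we find

$$\begin{aligned}\overline\sigma^{-2}\|Zh\|_2^2&\le2\xi^Th+\|\gamma(1)\|_2\|h(1)\|_2-\rho\|h(2)\|_1\\&\le CA\|Zh\|_2-\big(\rho-2\|\xi(2)\|_\infty-CA\big)\|h(2)\|_1.\end{aligned}$$

By (5.1) and (5.3), the last bracket is positive with high probability. In that case

$$\|Zh\|_2\le CA=O_P(k).\tag{5.5}$$

*The signs.* Whenever $\widehat\beta_j\ne0$, the derivative of $Q$ with respect to $h_j$ exists and vanishes, that is,

$$2z_j^TW(u-Zh)=\gamma_j\operatorname{sign}(\widehat\beta_j).\tag{5.6}$$

For all $j>k$, the left side has modulus at most $2\|\xi(2)\|_\infty+2\underline\sigma^{-2}\|Zh\|_2=o_P(\rho)$, whereas $\gamma_j\ge\rho$. Hence $h(2)=0$ with high probability. Now (5.4), (5.5) and (v)(a) give

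$$\|\widehat\beta(1)-\beta_0(1)\|_2\le CA/\sqrt n=o_P(b_n),\tag{5.7}$$

so the first $k$ signs are correct as well.

These bounds hold simultaneously for all minimizers. Since $Q$ is strictly convex on the subspace $h(2)=0$, the minimizer is unique with high probability. □

### 5.3. Proof of Theorem 3.2

The vectors $\theta$ and $a=Z(1)\theta$ are nonrandom and have bounded length. By the definition of $\theta$,

$$a^TW_0Z(1)=\alpha_n^T/s_n,\qquad a^TW_0a=1.$$

On the event that all signs are correct, multiply (5.6) by $\theta_j/2$ and sum over $j\le k$. This gives $a^TW(u-Zh)=B_n$. Since $a^TW_0Zh=T_n$ on this event, we obtain

$$T_n+B_n=a^TW_0u+a^T\Delta u-a^T\Delta Zh.\tag{5.8}$$

The first term equals $\sum_ic_i\varepsilon_i$ with $c_i=a_i/\sigma(x_i,\beta_0)$. Here $\sum_ic_i^2=1$, and $\max_i|c_i|\le Cn^{-1/2}\max_i\|x_i(1)\|_2\to0$ by (xi). By Lindeberg's theorem this term converges in law to $\mathcal N(0,1)$.

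The third term is $O_P(k^2/\sqrt n)$ by (5.2) and (5.5).

For the second term let $G=\sum_ia_iu_i\nabla w_i(\beta_0)$, with the gradient taken in the first $k$ coordinates. The summands are independent and centered, so $\mathrm E\|G\|_2^2\le Ck$. Taylor's formula and (ix) give

$$|a^T\Delta u|\le|\delta^TG|+C\|\delta\|_1^2\sum_{i=1}^n|a_iu_i|\le\|\delta\|_2\|G\|_2+Ck\|\delta\|_2^2\|u\|_2=O_P(k^2/\sqrt n).$$

By (x) the last two terms in (5.8) are $o_P(1)$, which proves (3.2). Finally, $|B_n|\le\|\theta\|_2\|\gamma(1)\|_2/2$, and under (3.3) this is $o_P(1)$ by (5.1). □

### 5.4. Proof of Theorem 4.1

Repeat Section 5.2 with $W=W_0=I_n$. Then $\Delta=0$, the estimator $\overline\beta$ plays no role, and the bounds $\overline\sigma^{-2}$ and $\underline\sigma^{-2}$ for the weights are replaced by 1. The coordinates of $\xi=Z^T\Sigma(\beta_0)\varepsilon$ have coefficient vectors of length at most $\overline\sigma$. Thus (5.3) holds, even with $\|\xi(1)\|_2=O_P(\sqrt k)$, and sign consistency follows as before.

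If $\lambda_n=O(b_n\sqrt n)$, then $A=O_P(\sqrt k)$ by (5.1), and (5.7) gives (ix).

For the limit law use $\theta=C_n^{-1}\alpha_n/\tilde s_n$ in Section 5.3. This vector has bounded length, so the bias term is $o_P(1)$ under (3.3). The right side of (5.8) reduces to $\sum_ia_i\sigma(x_i,\beta_0)\varepsilon_i$. This sum has variance one and its largest coefficient tends to zero by (xi), so Lindeberg's theorem applies. □
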